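# The Price of an Inexact Oracle

Claude

*Autonomous unpublished manuscript*

### The Work Complexity of Non-Convex Optimization Is Determined by That of Numerical Integration

**Abstract** Suppose a smooth non-convex objective is accessible only through an inexact oracle such as Monte Carlo, quasi-Monte Carlo (QMC), or quadrature. How much work does it take to find a point whose gradient norm is at most $\epsilon$? Matching bounds have so far been obtained one error model at a time. We give one formula for all models that confine the sampled gradients and their increments to convex classes invariant under Euclidean contractions. Apart from one initial integral, and up to logarithmic factors in work and accuracy, the dimension-free work complexity is
$$\max_h\ \frac{\Delta}{\epsilon h}\,n_h(\epsilon).$$
Here $\Delta$ is the initial optimality gap, and $n_h(\epsilon)$ is the cost of integrating, to accuracy $\epsilon$, the change in the sampled gradient over a distance $h$. The formula holds for deterministic and for randomized methods, even when they choose their integration nodes adaptively. We derive two consequences in detail. (i) If effort $n$ yields gradient error $(1+\|x\|)^q n^{-\mu}$, the complexity is $\Theta(\epsilon^{-2-(1+q)/\mu})$. The exponent of the Adaptive Sampling Gradient Method is therefore optimal when $q=0$ and unattainable when $q>0$. (ii) For integrands of smoothness $r$ in $s$ variables, the optimal exponent is $\max\{2,1+\frac{s+1}{r}\}$ for deterministic methods and $\max\{2,1+\frac{2(s+1)}{2r+s}\}$ for randomized methods.

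**Keywords** Adaptive Sampling · Stochastic Optimization · Numerical Integration · Lower Bounds

## 1 INTRODUCTION

We study the problem
$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x):=I(F(x,\cdot)). \tag{P}$$
The second argument of $F$ ranges over a set $\Xi$ of *nodes*. Each $F(x,\cdot)$ lies in a vector space $\mathcal H$ of real functions on $\Xi$ that contains the constants, and $I$ is a linear functional on $\mathcal H$ with $I(1)=1$. Usually $I$ is an integral or a limit. We call the elements of $\mathcal H^k$ *integrands* and apply $I$ to them componentwise.

We assume that the *sampled gradient* $G(x):=\nabla_xF(x,\cdot)$ is an integrand with $I(G(x))=\nabla f(x)$, that $\nabla f$ is $L$-Lipschitz, and that $f(0)-\inf f\le\Delta$. A query $(x,\xi)$ costs $c(\xi)\ge1$ and returns $F(x,\xi)$ and $\nabla_xF(x,\xi)$.

Hashemi, Pasupathy, and Taaffe [11] showed that faster integration speeds up the solution of (P). Their Adaptive Sampling Gradient Method (ASGM) converts a gradient error $n^{-\mu}$ into a work bound arbitrarily close to $\mathcal O(\epsilon^{-2-1/\mu})$. They interpret the excess over $\epsilon^{-2}$ as the price of an inexact oracle. An upper bound does not determine that price, because another method might reuse nodes, mix accuracies, or learn where the integrand is irregular. We determine the price for a general family of error models.

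Call $\mathcal B=\bigcup_k\mathcal B^k$ an *integrand class* if each $\mathcal B^k\subset\mathcal H^k$ is nonempty and convex, and
$$AH+b\in\mathcal B^l\quad\text{whenever } H\in\mathcal B^k,\ A\in\mathbb R^{l\times k},\ \|A\|\le1,\ b\in\mathbb R^l .$$
Bounds on the variance, the variation, or the derivatives of an integrand define such classes. An *error model* stipulates that, for every $\rho\ge0$ and all $x,y$ with $\|x\|,\|y\|\le\rho$,
$$G(x)\in\mathcal B(\rho,\infty),\qquad G(x)-G(y)\in\mathcal B(\rho,\|x-y\|)\ \text{ if } x\ne y, \tag{E}$$
where

1. $\mathcal B(\rho,h)$, for $\rho\ge0$ and $0<h\le\infty$, is an integrand class that is nondecreasing in $\rho$ and in $h$;
2. $(h'/h)\,\mathcal B(\rho,h)\subset\mathcal B(\rho,h')$ for $0<h'<h<\infty$.

Dependence on $\rho$ lets the error grow away from the starting point, like the scaling function of [11]. Dependence on $h$ describes the benefit of using the same nodes at nearby points. Condition 2 is the usual concavity property of a modulus of continuity.

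### 1.1 Terminology, Notation, and Convention

Norms are Euclidean norms and the associated operator norms. We put $K:=L\Delta/\epsilon^2$. Except in the examples, $C$ denotes an absolute constant whose value may change.

A method with *budget* $w$ makes adaptive queries of total cost at most $w$, whatever answers it receives, and then returns an output. We use two complexities.

- The *work complexity* $W(\epsilon)$ is the infimum of the budgets that suffice, in every dimension $d$, to return a point with $\|\nabla f\|\le\epsilon$ on every instance satisfying (E). The method knows $d,L,\Delta,\epsilon$, and the model.
- The *integration complexity* $n(\mathcal B;\delta)$ is the infimum of the budgets that suffice, for every $k$, to approximate $I(H)$ within $\delta$ from values $H(\xi)$, for every $H\in\mathcal B^k$ with $\|I(H)\|\le6\delta$. Lemmas 1 and 2 show that the restriction on $\|I(H)\|$ matters little.

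The superscripts "det" and "ran" distinguish deterministic from randomized methods. A statement without superscripts holds for both.

A randomized method must succeed with probability at least $2/3$ on each input. To avoid measurability assumptions on $\Xi$, we say that a budget suffices in the randomized case if it suffices for every finite set of inputs. This convention only strengthens our lower bounds. The integration rules in our examples do not depend on the finite set, so the results for those examples also hold under the usual definition.

We have $n(a\mathcal B;\delta)=n(\mathcal B;\delta/a)$, so $n$ is nonincreasing in $\delta$. Also $n\ge1$, because $\mathcal B$ contains the constants. We call $\mathcal B$ *2-convex* if $J^{-1/2}(H^1,\dots,H^J)\in\mathcal B$ whenever $H^1,\dots,H^J\in\mathcal B$.

### 1.2 Related Literature

With an exact oracle, the dimension-free complexity is $\Theta(K)$ [5]; see [16] for fixed dimension. With Monte Carlo gradients of bounded variance it is $\Theta(\epsilon^{-4})$, and with mean-square smoothness it is $\Theta(\epsilon^{-3})$. The upper bounds are from [9, 7], and the lower bounds are due to Arjevani et al. [1]. Growing variance is treated in [8] and a fixed bias in [18]. To our recollection, recent preprints also treat almost surely bounded noise and individually smooth finite sums by means of weakly biased signs. We claim no priority for any Monte Carlo special case.

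For QMC, upper bounds appear in [4, 10, 11]. Paing and Jacot [17] study convex problems in which accuracy has a polynomial cost. The complexity of integration itself has been studied since Bakhvalov [2, 3]; see [15]. We know of no earlier theorem that converts an arbitrary lower bound for integration into a matching one for optimization.

The closest work is [1]. It builds a chain of hidden directions, as in [5], and reveals each direction only on a rare event. That mechanism suits a variance bound, but an arbitrary class need not have hard integrands of this form. In our chain, each link opens only near the *integral of an arbitrary integrand*. We borrow from [1] the device of switching off the error in all links but the last one reached. The proof of Lemma 3 is a direct product argument of the kind used for decision trees [14, 6]. The upper bound uses the established ideas of multilevel integration [12] and nested variance reduction [19].

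### 1.3 Summary of the Proposed Algorithm and Main Results

The algorithm takes normalized gradient steps. Once every $2^j$ steps, it integrates the change in the sampled gradient over those steps. A descent path can have length of order $\Delta/\epsilon$, so it contains about $\Delta/(\epsilon h)$ stretches of length $h$. This suggests the quantity
$$\Lambda(\rho,\delta):=\max\Big\{\,n(\mathcal B(0,\infty);\delta),\ \sup_{\epsilon/L\le h\le\Delta/\epsilon}\frac{\Delta}{\epsilon h}\;n(\mathcal B(\rho,h);\delta)\Big\}.$$

Our main result, comprising Theorems 1–3, is that for every error model and all $K\ge C$,
$$\boxed{\ \frac1C\,\Lambda\Big(\frac{\Delta}{C\epsilon},\,C\lambda\epsilon\Big)\ \le\ W(\epsilon)\ \le\ C(\log K)^3\,\Lambda\Big(\frac{4\Delta}{\epsilon},\,\frac{\epsilon}{C\log K}\Big).\ } \tag{1}$$
Here $\lambda=1$ for deterministic methods, and also for randomized methods when the classes are 2-convex. Otherwise $\lambda=\sqrt{\log(KW(\epsilon))}$. The constant $C$ is the same for all models.

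**Table 1:** Exponents $e$ for which $W(\epsilon)=\epsilon^{-e}$ up to logarithmic factors, with $L=\Delta=1$. Section 2 defines the models. The first row holds without logarithmic factors. The last two rows recover Monte Carlo rates from the same formula.

| Error model | Deterministic | Randomized |
|---|---|---|
| Decay rate $\mu$, growth $q$ | $2+\frac{1+q}{\mu}$ | $2+\frac{1+q}{\mu}$ |
| Bounded variation (QMC), growth $q$ | $3+q$ | $3+q$ |
| Smoothness $r\ge2$ in $s$ variables | $\max\{2,1+\frac{s+1}{r}\}$ | $\max\{2,1+\frac{2(s+1)}{2r+s}\}$ |
| Bounded variance or bounded noise, growth $q$ | $\infty$ | $4+2q$ |
| The same with $q=0$ and Lipschitz increments | $\infty$ | $3$ |

### 1.4 Paper Organization

Section 2 describes the models in Table 1. Section 3 collects the facts about integration that we need. Section 4 proves (1) and evaluates it for these models. Section 5 discusses its scope.

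## 2 Motivating Contexts

### 2.1 Pointwise Error Bounds

Let $\Gamma$ be positive and nondecreasing, and suppose only that
$$G(x)\in\Gamma(\|x\|)\,\mathcal B\quad\text{for all }x. \tag{2}$$
"Growth $q$" means $\Gamma(\rho)=(1+\rho)^q$ with $q\ge0$. In the portfolio example of [11], the gradient error has growth $1$. We consider three choices of $\mathcal B$.

*An oracle with decay rate $\mu$.* Let $\Xi=\{1,2,\dots\}$ and $c(n)=n$. Let $\mathcal H$ consist of the convergent sequences, let $I$ be the limit, and put
$$\mathcal D_\mu:=\{H:\|H(n)-I(H)\|\le n^{-\mu}\text{ for all }n\}.$$
Then (2) is the gradient error condition $(GE_1)$ of [11].

*QMC.* Let $\Xi=[0,1]^s$, with unit costs and the Lebesgue integral. The class $\mathcal V$ consists of those $H$ for which $\langle u,H\rangle$ has Hardy–Krause variation at most $1$ for every unit vector $u$.

*Monte Carlo.* On $\Xi=[0,1]$ with unit costs, let $\mathcal L_2$ consist of the integrands with $I(\|H-I(H)\|^2)\le1$. Let $\mathcal L_\infty$ consist of those with $\sup_\xi\|H(\xi)-I(H)\|\le1$.

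### 2.2 Integrands That Vary Smoothly with the Decision

For Monte Carlo, Lipschitz increments are described by $\mathcal B(\rho,h)=\min\{1,h\}\mathcal L$, where $\mathcal L$ is $\mathcal L_2$ or $\mathcal L_\infty$.

For quadrature on $[0,1]^s$, let $\mathcal C_r$ consist of the $C^r$ integrands whose partial derivatives of orders $1,\dots,r$ have norm at most $1$. For an integer $r\ge2$, "smoothness $r$" refers to the model
$$\mathcal B(\rho,\infty)=\mathcal C_r,\qquad \mathcal B(\rho,h)=\mathcal C_r\cap h\,\mathcal C_{r-1}. \tag{3}$$
Up to a constant factor, (3) holds whenever $\nabla_xF$ is $C^r$ in $(x,\xi)$ with bounded derivatives of orders $1,\dots,r$.

All classes in this section are 2-convex. For $\mathcal V$, this follows from $\sum_j\|u^j\|\le\sqrt J$ for a unit vector $(u^1,\dots,u^J)$. For the others, it follows by adding squared norms.

## 3 The Gradient Approximator

Lemmas 1 and 2 supply the approximations that the algorithm uses. Lemmas 1 and 3 supply the hard integrands for the lower bounds. Lemma 1 is the Smolyak–Bakhvalov theorem [3] in our notation.

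**Lemma 1** *(Deterministic Rules)*

*(i) If $w<n^{\rm det}(\mathcal B;\delta)$, then for every node set of total cost at most $w$, some $g\in\mathcal B^1$ vanishes on that set and has $I(g)=\delta$.*

*(ii) If $w>n^{\rm det}(\mathcal B;\delta)$, then some fixed rule $\sum_j a_jH(\xi_j)$ of cost at most $w$ has error at most $\delta$ for every $H\in\mathcal B$.*

*Proof* Fix a finite node set $S$, and suppose that $I(g)\le\delta$ for all $g\in\mathcal B^1$ vanishing on $S$. Let $p$ be the Minkowski seminorm of $\mathcal B^1$ on its span. Then $|I|\le\delta p$ on the subspace of functions vanishing on $S$. By the Hahn–Banach theorem, this restriction of $I$ extends to a linear functional $E$ on the span with $|E|\le\delta p$.

The functional $I-E$ vanishes whenever all evaluations on $S$ vanish, so it is a linear combination of those evaluations. This gives a rule on $S$ with error at most $\delta$ on $\mathcal B^1$. Applying it to $\langle u,H\rangle$ for all unit vectors $u$ gives the same error on $\mathcal B$.

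In (i), no such rule exists. Hence some $g\in\mathcal B^1$ vanishing on $S$ has $I(g)>\delta$, and we scale it down.

In (ii), let $S$ consist of the nodes that a successful method uses on the zero function. Suppose that $g\in\mathcal B^1$ vanishes on $S$ and $I(g)>\delta$. After scaling down, $\delta<I(g)\le6\delta$. The method gives the same output on $g$ and $-g$, a contradiction. The rule constructed above therefore exists. □

**Lemma 2** *(Randomized Rules) Let $M\ge2\delta$, $\ell=\log_2(M/\delta)$, and $0<p\le1/2$. For every finite set of $H\in\mathcal B^k$ with $\|I(H)\|\le M$, a budget of $C\ell\log(\ell/p)\,n^{\rm ran}(\mathcal B;\delta)$ suffices to obtain error at most $6\delta$ with probability at least $1-p$.*

*Proof* Maintain a bound $\|I(H)-b\|\le R$, starting from $b=0$ and $R=M$. While $R>6\delta$, the integrand $(6\delta/R)(H-b)$ belongs to $\mathcal B$, and its integral has norm at most $6\delta$.

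Approximate this integral independently $\lceil18\log(\ell/p)\rceil$ times, each with budget $2n^{\rm ran}(\mathcal B;\delta)$. By Hoeffding's inequality, more than half of the outputs have error at most $\delta$, except with probability $p/\ell$. Choose an output that is within $2\delta$ of more than half of the outputs. Its error is at most $3\delta$, so after rescaling we can update $b$ and halve $R$. At most $\ell$ rounds are needed. □

An optimization method can test a guess at an integral with every query. We therefore need integrals that remain hard to guess after many attempts.

**Lemma 3** *(Hard-to-Guess Integrals) Let $0\le w<n^{\rm ran}(\mathcal B;\delta)$, and let $J\ge1$ be an integer. There is a finitely supported random integrand $H\in(\sqrt J/\delta)\mathcal B$, with $\|I(H)\|\le1$, such that the output $z$ of every deterministic procedure with budget $w$ satisfies*
$$\mathbb P\{\|z-I(H)\|\le1/20\}\le0.9^J .$$
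*If $\mathcal B$ is 2-convex, then $H\in\delta^{-1}\mathcal B$.*

*Proof* There is a finite set of admissible integrands for which no randomized method with budget $w$ succeeds. Deterministic methods have only finitely many success patterns on this set. By von Neumann's minimax theorem, it carries a distribution $P$ under which every deterministic method with budget $w$ succeeds with probability less than $2/3$.

Draw $H^1,\dots,H^J$ independently from $P$, and put
$$H:=\frac{(H^1,\dots,H^J)}{6\delta\sqrt J}.$$
Then $\|I(H)\|\le1$. The tuple $(H^1,\dots,H^J)$ is a sum of $J$ members of $\mathcal B$, so it lies in $J\mathcal B$. In the 2-convex case it lies in $\sqrt J\,\mathcal B$. This proves the membership claims.

Consider a list $\tau$ of nodes and values of a single integrand, with cost at most $w$. Condition $P$ on $\tau$, and let $V(\tau)$ be the largest probability of error at most $\delta$ that can be achieved with the remaining budget. Then $V(\emptyset)\le2/3$. Evaluating an affordable node cannot increase $V$ in conditional expectation, because doing so and then continuing optimally is one of the available strategies.

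Now run the given procedure on $H$, and let $\tau^j$ be the list observed for $H^j$. The event that a given transcript occurs is a product of events for the separate components. Given the transcript, the $H^j$ are thus independent, with laws $P(\cdot\mid\tau^j)$. It follows that $\prod_j(1+V(\tau^j))$ is a supermartingale, with at most $w$ steps.

Let $Z$ count the indices $j$ with $\|6\delta\sqrt J z^j-I(H^j)\|\le\delta$. Conditional independence at termination gives
$$\mathbb E\,2^Z\le\mathbb E\prod_j(1+V(\tau^j))\le(5/3)^J.$$
If $\|z-I(H)\|\le1/20$, then at most $36J/400$ indices fail, so $Z\ge0.9J$. Markov's inequality completes the proof, since $(5/3)2^{-0.9}<0.9$. □

To evaluate $n$ in the examples, we use the classical arguments of [2].

**Lemma 4** *Assume unit costs. Let $g_1,\dots,g_N\in\mathcal H$ have disjoint supports and a common integral $b>0$.*

*(i) If $\sum_ja_jg_j\in\mathcal B$ whenever all $|a_j|\le1$, then $n^{\rm det}(\mathcal B;Nb/4)\ge N/2$. If also $N\ge C$, then $n^{\rm ran}(\mathcal B;\sqrt N b/2)\ge N/2$.*

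*(ii) If every $g_j$ belongs to $\mathcal B$, then $n^{\rm ran}(\mathcal B;b/2)\ge N/4$.*

*Proof* On the zero function, a deterministic method with budget $N/2$ misses at least half of the supports. It cannot distinguish the sum of the missed functions from its negative.

For the randomized claim in (i), take independent uniform signs $a_j$. We may assume that the method sees exactly $\lfloor N/2\rfloor$ of them. Success requires the sum of the others to fall in a specified interval of length $\sqrt N$. By the central limit theorem, this has probability at most $0.53$ for large $N$. The restriction on the integral is $|\sum_ja_j|\le3\sqrt N$, which has probability at least $8/9$. Conditional on it, the success probability is less than $0.6$.

For (ii), choose uniformly among the functions $\pm g_j$. A method with budget $N/4$ finds the support with probability at most $1/4$, and so succeeds with probability at most $5/8$. □

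## 4 The Optimal Work Complexity

In Algorithm 1, "approximate" means applying Lemma 1(ii) or Lemma 2 with parameter $\delta$ to the indicated class. Either gives error at most $6\delta$.

---
**Algorithm 1** Dyadic Gradient Method

**Inputs:** $L,\Delta,\epsilon$, and the error model.

**Initialize:** $\eta=\epsilon/(2L)$, $N=\lfloor8K\rfloor$, $\delta=\epsilon/(24(2+\log_2N))$, $x_0=0$, $t=0$. Let $g_0$ approximate $I(G(0))$, using the class $\mathcal B(0,\infty)$.

**while** $\|g_t\|>3\epsilon/4$ and $t<N$:

1. Set $x_{t+1}=x_t-\eta g_t/\|g_t\|$, and increase $t$ by one.
2. Let $2^j$ be the largest power of two dividing $t$.
3. Approximate $I(G(x_t)-G(x_{t-2^j}))$, using the class $\mathcal B(4\Delta/\epsilon,2^j\eta)$.
4. Add the result to $g_{t-2^j}$ to obtain $g_t$.

**return** $x_t$.

---

### 4.1 The Upper Bound

**Theorem 1 (Upper Bound)** *For every error model and $K\ge2$,*
$$W(\epsilon)\le C(\log K)^3\,\Lambda\big(4\Delta/\epsilon,\ \epsilon/(C\log K)\big).$$
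*For deterministic methods, $(\log K)^3$ can be replaced by $\log K$.*

*Proof* All iterates have norm at most $N\eta\le4\Delta/\epsilon$, and $\|x_t-x_{t-2^j}\|\le2^j\eta$. Each integrand therefore lies in the indicated class. Each integral has norm at most $M=6K\epsilon$, since $\|\nabla f(0)\|\le\sqrt{2L\Delta}$ and $\nabla f$ is $L$-Lipschitz. In the randomized case, use Lemma 2 with $p=1/(3N+3)$. All approximations then succeed with probability at least $2/3$, and we work on this event.

The vector $g_t$ is a sum of at most $2+\log_2N$ approximations: the initial one, and one for each nonzero binary digit of $t$. Hence $\|g_t-\nabla f(x_t)\|\le\epsilon/4$. If $\|g_t\|\le3\epsilon/4$, then $\|\nabla f(x_t)\|\le\epsilon$. Otherwise
$$f\Big(x_t-\eta\frac{g_t}{\|g_t\|}\Big)\le f(x_t)-\frac{\eta\epsilon}{2}+\frac{L\eta^2}{2}=f(x_t)-\frac{\epsilon^2}{8L}.$$
The second case cannot occur for all $t=0,\dots,N$, because $N+1>8K$. The returned point is thus correct.

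Put $h_j=2^j\eta$. Level $j$ is used at most $N/2^j\le4\Delta/(\epsilon h_j)$ times, and one value of a difference requires two queries. The total work is therefore at most
$$C(\log K)^2\Big[n(\mathcal B(0,\infty);\delta)+\sum_{j:\,2^j\le N}\frac{\Delta}{\epsilon h_j}\,n(\mathcal B(4\Delta/\epsilon,h_j);\delta)\Big].$$
The factor $(\log K)^2$ comes from Lemma 2 and is absent in the deterministic case.

There are $\mathcal O(\log K)$ levels, with $\epsilon/(2L)\le h_j\le4\Delta/\epsilon$. If $h_j<\epsilon/L$, use $\mathcal B(\rho,h_j)\subset\mathcal B(\rho,\epsilon/L)$. If $h_j>\Delta/\epsilon$, use $\mathcal B(\rho,h_j)\subset4\mathcal B(\rho,\Delta/\epsilon)$. Each term is then at most $2\Lambda(4\Delta/\epsilon,\delta/4)$. □

### 4.2 The Lower Bounds

The next lemma turns any $T$ integration problems into one optimization problem in which they have to be solved in order.

**Lemma 5** *(Chaining Integrals) Let $H_1,\dots,H_T\in\mathcal H^k$ have integrals $m_i$ with $\|m_i\|\le1$. Write $z=(z_0,z_1,\dots,z_T)\in\mathbb R\times(\mathbb R^k)^T$. There is a function $\Phi(z,\xi)$, smooth in $z$, such that $\Phi(z,\cdot)\in\mathcal H$ and the following hold for $\varphi(z):=I(\Phi(z,\cdot))$, with an absolute constant $C_0\ge1$.*

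1. *$\nabla\varphi$ is $C_0$-Lipschitz, and $\varphi(0)-\inf\varphi\le C_0T$.*
2. *$\|\nabla\varphi(z)\|>1/60$ whenever $\|z_T-m_T\|>1/20$.*
3. *$\nabla_z\Phi(z,\cdot)=\nabla\varphi(z)+\sum_iA_i(z)(H_i-m_i)$. At each $z$, at most one of the matrices $A_i(z)$ is nonzero, and all vanish if $z_0\le T$. Moreover,*
$$\|A_i(z)\|\le C_0,\qquad\|A_i(z)-A_i(z')\|\le C_0\min\{1,\|z-z'\|\}.$$
4. *For each $i$ there is a function $\Phi_i(\cdot,\xi)$ that is determined by $H_1,\dots,H_{i-1}$ and the single value $H_i(\xi)$. It agrees with $\Phi(\cdot,\xi)$ near every $z$ satisfying $\|z_j-m_j\|>1/20$ for all $j\ge i$.*

*Proof* Fix a smooth nonincreasing function $\theta$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Define
$$\psi(u)=\int_0^u\theta(v-2)\,dv,\qquad\pi(y)=\psi(\|y\|)\frac{y}{\|y\|},\qquad\pi(0)=0.$$
Then $\psi(u)=u$ for $u\le2$, and $\psi\le3$. Also $\pi(y)=y$ for $\|y\|\le2$, while $\|\pi\|\le3$ and $\|D\pi\|\le1$ everywhere. Put $\gamma_0=1$ and, for $1\le i\le T$,
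$$\gamma_i=\theta(60\|z_i-m_i\|-1),\qquad\beta_i=\theta(60\|z_i-m_i\|-2),$$
$$\Theta_i=\theta\Big(2\sum_{j\ge i}\beta_j^2\Big),\qquad\chi=1-\theta(z_0/T-1).$$
The functions $\pi,\gamma_i,\beta_i,\chi$ and their first two derivatives are bounded independently of $k$ and $T$. Define
$$U=\sum_{i=1}^T\gamma_{i-1}\big(3+\langle\pi(z_i),m_i\rangle\big),\qquad\varphi=-T\psi(z_0/T)+\frac12\sum_{i=1}^T\|z_i\|^2-\chi U,$$
$$v_i=\chi\,\gamma_{i-1}\Theta_i\,\pi(z_i),\qquad\Phi(z,\xi)=\varphi(z)-\sum_{i=1}^T\langle v_i(z),H_i(\xi)-m_i\rangle .$$
By linearity, $I(\Phi(z,\cdot))=\varphi(z)$.

For the first assertion, note that $0\le U\le6T$ and $\|\nabla U\|\le C\sqrt T$. The Hessian of $U$ is block tridiagonal with bounded blocks. The first two derivatives of $\chi$ are $\mathcal O(1/T)$ and $\mathcal O(1/T^2)$. Thus $\|\nabla^2\varphi\|\le C$. Also $\varphi(0)=0$ and $\varphi\ge-9T$.

For the second assertion, if $z_0\le2T$, then $\partial\varphi/\partial z_0\le-1$, because $\chi$ is nondecreasing and $U\ge0$. Otherwise $\chi=1$. Let $i\ge1$ be the first index with $\|z_i-m_i\|>1/60$. Then $\gamma_{i-1}=1$, and
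$$\nabla_{z_i}\varphi=z_i-D\pi(z_i)^{\mathsf T}m_i-\big(3+\langle\pi(z_{i+1}),m_{i+1}\rangle\big)\nabla_{z_i}\gamma_i ,$$
with the last term absent if $i=T$. This term, including its sign, is a nonnegative multiple of $z_i-m_i$. If $\|z_i\|\le2$, the whole expression is therefore $z_i-m_i$ times a factor of at least $1$. If $\|z_i\|>2$, the last term vanishes and the norm is at least $\|z_i\|-1>1$.

For the third assertion, take $A_i=-(Dv_i)^{\mathsf T}$. The sum $S_i=\sum_{j\ge i}\beta_j^2$ has a bounded block diagonal Hessian, and
$$\|\nabla S_i\|^2=4\sum_{j\ge i}\beta_j^2\|\nabla\beta_j\|^2\le CS_i.$$
Since $S_i\le1/2$ on the support of $\Theta_i$, the first two derivatives of $\Theta_i$ are bounded. The same then holds for $v_i$, which gives both matrix bounds. If $l>i$, then $\beta_{l-1}=1$ on the support of $v_l$, so $S_i\ge1$ there. The closed supports of the $v_i$ are thus disjoint. Finally, $\chi$ and its derivative vanish when $z_0\le T$.

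For the fourth assertion, $\gamma_j=\beta_j=0$ near the given point for all $j\ge i$. In particular $\Theta_i=1$, so $m_i$ cancels and $\Phi$ equals
$$\begin{aligned}\Phi_i:={}&-T\psi(z_0/T)+\frac12\sum_{j=1}^T\|z_j\|^2-\chi\gamma_{i-1}\big(3+\langle\pi(z_i),H_i(\xi)\rangle\big)\\&-\chi\sum_{j<i}\gamma_{j-1}\Big(3+\big\langle\pi(z_j),\,m_j+\Theta_{j,i}\,(H_j(\xi)-m_j)\big\rangle\Big),\end{aligned}$$
where $\Theta_{j,i}=\theta(2\sum_{j\le l<i}\beta_l^2)$. This expression depends only on the stated data. □

We next scale the chain so that it satisfies (E). Put
$$C_1=60C_0,\qquad C_2=2C_1^2,\qquad\rho_0=\frac{\Delta}{2C_1\epsilon}.$$

**Lemma 6** *Let $K\ge C_1^2$ and $\epsilon/L\le h\le\Delta/\epsilon$. There are $\bar h>0$ and an integer $T$ with $\Delta/(C_2\epsilon h)\le T\le K$ for which the following holds. If the integrands in Lemma 5 belong to $(C_2\epsilon)^{-1}\mathcal B(\rho_0,h)$, then*
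$$F(x,\xi):=60\epsilon\bar h\,\Phi(x/\bar h,\xi)$$
*is an instance of (P) satisfying (E). Writing $z=x/\bar h$, we have $\|\nabla f(x)\|>\epsilon$ whenever $\|z_T-m_T\|>1/20$.*

*Proof* Let $\bar h$ be the point nearest to $h$ in the nonempty interval $[C_1\epsilon/L,\ \Delta/(C_1\epsilon)]$. Then $h/C_1\le\bar h\le C_1h$. Put $T=\lfloor\Delta/(C_1\epsilon\bar h)\rfloor\ge1$. This gives the stated bounds on $T$, and also $\bar hT\ge\rho_0$.

By Lemma 5, $\nabla f$ has Lipschitz constant at most $C_1\epsilon/\bar h\le L$, and the initial gap is at most $C_1\epsilon\bar hT\le\Delta$. The lower bound on $\|\nabla f\|$ follows from the second assertion of that lemma.

To verify (E), let $\|x\|,\|y\|\le\rho$. If $\rho<\rho_0$, then $G(x)$ and $G(y)$ are constant integrands, which belong to every class. Suppose that $\rho\ge\rho_0$ and $x\ne y$, and put $a=\min\{1,\|x-y\|/h\}$. Up to an additive constant, $G(x)-G(y)$ is a sum of at most two terms $AH_i$, each with
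$$\|A\|\le60\epsilon C_0\min\{1,\|x-y\|/\bar h\}\le C_1^2\epsilon a .$$
Each term lies in $(a/2)\mathcal B(\rho_0,h)$. By convexity and the two conditions on the model,
$$G(x)-G(y)\in a\,\mathcal B(\rho_0,h)\subset\mathcal B(\rho,\|x-y\|).$$
The same argument with one term gives $G(x)\in\mathcal B(\rho_0,h)\subset\mathcal B(\rho,\infty)$. □

Two observations serve both lower bounds. First,
$$W(\epsilon)\ge n(\mathcal B(0,\infty);\epsilon)\ge1\qquad\text{if }K\ge18. \tag{4}$$
Indeed, let $H\in\mathcal B(0,\infty)$ satisfy $\|I(H)\|\le6\epsilon$. Then $F(x,\xi)=\frac L2\|x\|^2-\langle H(\xi),x\rangle$ satisfies (E) and has gap at most $18\epsilon^2/L$. If $\|\nabla f(x)\|\le\epsilon$, then $Lx$ approximates $I(H)$ within $\epsilon$.

Second, given a budget $B$ and an integer $T$, put $w=B/T$. Split any run into consecutive *stages*, each of which closes with the query that takes its cost above $w$. Regard the output as a last query, of cost zero, in the stage then in progress. Since $T$ closed stages would cost more than $B$, every query belongs to one of the stages $1,\dots,T$. There are at most $B+1$ queries. Below, queries are expressed in the coordinates $z=x/\bar h$.

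**Theorem 2 (Deterministic Methods)** *For every error model and $K\ge C_1^2$,*
$$W^{\rm det}(\epsilon)\ge\frac1{2C_2}\,\Lambda^{\rm det}(\rho_0,C_2\epsilon).$$

*Proof* Assume that $W^{\rm det}$ is finite, and put $B=2W^{\rm det}$ and $\delta=C_2\epsilon$. Fix $h\in[\epsilon/L,\Delta/\epsilon]$, let $\mathcal B=\mathcal B(\rho_0,h)$, and take $T$ from Lemma 6. By (4), it suffices to show that $B\ge T\,n^{\rm det}(\mathcal B;\delta)$. Suppose instead that $w=B/T<n^{\rm det}(\mathcal B;\delta)$.

Take $k=\lfloor B\rfloor+2$ and a successful method with budget $B$ in dimension $1+Tk$. We construct the integrands as the method runs. During stage $i$, the integrands $H_1,\dots,H_{i-1}$ are already fixed. Answer each non-closing query using $\Phi_i$ with $H_i(\xi)=0$.

When the closing query or the output is proposed, the earlier nodes of the stage have total cost at most $w$. Lemma 1(i) gives $g_i\in\mathcal B^1$ that vanishes on them and has $I(g_i)=\delta$. Choose a unit vector $m_i\in\mathbb R^k$ orthogonal to the $i$th block of every query so far, including the current one. Set $H_i=g_im_i/\delta$, and answer a closing query using $\Phi_i$ and the true value $H_i(\xi)$. After termination, choose any remaining integrands in the same way, with empty node sets.

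By Lemma 6, these integrands define an admissible instance. Every query of stage $i$ satisfies $\|z_j-m_j\|\ge1$ for all $j\ge i$. By the fourth assertion of Lemma 5, all answers were correct for this instance. The output satisfies $\|z_T-m_T\|\ge1$, so its gradient norm exceeds $\epsilon$, a contradiction. □

**Theorem 3 (Randomized Methods)** *For every error model and $K\ge C_1^2$, either $W^{\rm ran}(\epsilon)=\infty$ or*
$$W^{\rm ran}(\epsilon)\ge\frac1{2C_2}\,\Lambda^{\rm ran}(\rho_0,C\lambda\epsilon),\qquad\lambda=\sqrt{\log(KW^{\rm ran}(\epsilon))}.$$
*If the classes are 2-convex, the bound holds with $\lambda=1$.*

*Proof* Put $B=2W^{\rm ran}$, and fix $h,\mathcal B,T$ as in the previous proof. Let
$$J=\lceil10\log(2T(B+1))\rceil\le C\log(KW^{\rm ran}).$$
Take $\delta=C_2\epsilon\sqrt J$, or $\delta=C_2\epsilon$ in the 2-convex case. By (4), it again suffices to rule out $w=B/T<n^{\rm ran}(\mathcal B;\delta)$.

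If this inequality holds, draw $H_1,\dots,H_T$ independently from the distribution in Lemma 3. By Lemma 6, this gives a finitely supported distribution on admissible instances. Fix a deterministic method with budget $B$. Define its *ideal run* by answering each query of stage $i$ using $\Phi_i$ in place of $\Phi$.

For $j\le T$ and $l\le B+1$, let $\mathcal E_{j,l}$ be the event that the $l$th query of the ideal run exists, belongs to a stage $i\le j$, and satisfies $\|z_j-m_j\|\le1/20$. Condition on all integrands other than $H_j$. Stages before $j$ do not involve $H_j$. Within stage $j$, each query is proposed after evaluations of $H_j$ of total cost at most $w$, and without other information about $H_j$.

We can therefore simulate the ideal run with budget $w$ until the $l$th query or the last query of stage $j$ is proposed, or until the run ends. Outputting the $j$th block of the current query defines a procedure to which Lemma 3 applies. Hence $\mathbb P(\mathcal E_{j,l})\le0.9^J$, and
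$$\mathbb P\Big(\bigcup_{j,l}\mathcal E_{j,l}\Big)\le T(B+1)\,0.9^J\le\frac12 .$$

Outside this union, the fourth assertion of Lemma 5 shows by induction that the actual and ideal runs coincide. The output then has $\|z_T-m_T\|>1/20$, and the method fails. Every deterministic method thus succeeds with probability at most $1/2$. By averaging, no randomized method succeeds with probability $2/3$ on every instance in the support. This contradicts $B>W^{\rm ran}$. □

Both proofs use agreement of functions on a neighborhood of each query. They remain valid if a query returns all derivatives of $F(\cdot,\xi)$ at $x$.

### 4.3 Work Complexity in the Motivating Contexts

Under a pointwise error bound, the formula becomes a product: every iteration must pay for a new integral.

**Corollary 1 (Pointwise Error Bounds)** *For the instances satisfying (2), and for $K\ge C$,*
$$\frac KC\;n\Big(\mathcal B;\frac{C\lambda\epsilon}{\Gamma(\rho_0)}\Big)\le W(\epsilon)\le CK(\log K)^2\;n\Big(\mathcal B;\frac{\epsilon}{24\,\Gamma(4\Delta/\epsilon)}\Big),$$
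*with $\lambda$ as in (1). For deterministic methods, the factor $(\log K)^2$ can be omitted. In particular, rows 1, 2, and 4 of Table 1 hold.*

*Proof* For the lower bound, use the model $\mathcal B(\rho,h)=\Gamma(\rho)\mathcal B$, whose instances satisfy (2), and take $h=\epsilon/L$. For the upper bound, run Algorithm 1, but approximate $I(G(x_t))$ afresh at each step with $\delta=\epsilon/24$. The proof of Theorem 1 applies with the same $M$.

It remains to evaluate $n$ for small $\delta$. For $\mathcal D_\mu$, one evaluation at $\lceil\delta^{-1/\mu}\rceil$ suffices. Conversely, let $g(n)=0$ for $n\le(2\delta)^{-1/\mu}$, and let $g(n)=2\delta$ otherwise. Then $\pm g\in\mathcal D_\mu$ are indistinguishable with budget $(2\delta)^{-1/\mu}$. Both integration complexities are therefore $\Theta(\delta^{-1/\mu})$. Since $W^{\rm ran}\le W^{\rm det}$, row 1 has no logarithmic loss.

For $\mathcal V$, Halton points and the Koksma–Hlawka inequality give error $\mathcal O(N^{-1}\log^sN)$ with $N$ nodes [13]. Lemma 4(ii), applied to half the indicators of $N$ equal slabs in the first coordinate, gives $n^{\rm ran}=\Omega(1/\delta)$.

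For $\mathcal L_2$ and $\mathcal L_\infty$, the sample mean gives $n^{\rm ran}=\mathcal O(\delta^{-2})$. Lemma 4(i), applied to half the indicators of $N$ equal intervals, gives the matching lower bound. Half the indicator of the complement of a finite node set shows, through Lemma 1(ii), that $n^{\rm det}=\infty$. □

For bounded $\Gamma$, no method improves on the exponent $2+1/\mu$ approached by fixed step ASGM. Row 2 shows that for QMC this persists when the method can inspect individual nodes and randomize. The constant in [11, Theorem 1] depends on a bound for the scaling function along the iterates. Corollary 1 shows that this dependence is unavoidable: growth $q$ costs every method a further factor $\epsilon^{-q/\mu}$ in the worst case.

**Corollary 2 (Smooth Integrands)** *Let $L=\Delta=1$. Put $\kappa=0$ for deterministic methods and $\kappa=s/2$ for randomized methods. Under (3), up to logarithmic factors and constants depending on $r$ and $s$,*
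$$W(\epsilon)=\epsilon^{-2}+\epsilon^{-1-\frac{s+1}{r+\kappa}} .$$

*Proof* Divide the cube into $N=u^{-s}$ cells of side $u$. On $\mathcal C_r\cap h\mathcal C_{r-1}$, piecewise polynomial interpolation of degree $r-1$ in each variable has uniform error $\mathcal O(\min\{u^r,hu^{r-1}\})$, by Taylor's theorem. Integrate the interpolant exactly. In the randomized case, add the average of the residual at $N$ independent uniform nodes, which reduces the root mean square error by the factor $u^{s/2}$. These bounds do not depend on the dimension of the integrand's range. They give
$$n(\mathcal B(\rho,h);\delta)=\mathcal O\Big(1+\min\big\{\delta^{-s/(r+\kappa)},\ (h/\delta)^{s/(r-1+\kappa)}\big\}\Big).$$

At $\delta=\epsilon$, the two terms in the minimum cross at $h_*=\epsilon^{1/(r+\kappa)}$. After multiplication by $1/(\epsilon h)$, the bound is of the order of a power of $h$ on $[\epsilon,h_*]$, and it decreases beyond $h_*$. Its orders at $h=\epsilon$ and $h=h_*$ are the two terms claimed. Theorem 1 gives the upper bound.

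For the lower bound, the choice $h=\epsilon$ gives $\Omega(\epsilon^{-2})$. Next, place in each cell a smooth bump of height $c'u^r$, where $c'>0$ is small. The bumps satisfy Lemma 4(i) for the class $\mathcal B(\rho,u)$, with $b$ of order $u^{r+s}$. Taking $u$ to be a sufficiently large constant multiple of $h_*$, with $1/u$ an integer, gives $n(\mathcal B(\rho,u);C\epsilon)\ge u^{-s}/2$. Theorems 2 and 3 with $h=u$ give $W=\Omega(\epsilon^{-1}u^{-s-1})$. □

The last row of Table 1 follows in the same way. For $h\ge\epsilon$, the randomized integration complexity has order $\min\{1,h\}^2/\epsilon^2$. The supremum in $\Lambda^{\rm ran}$ is therefore of order $\epsilon^{-3}$, attained at $h=1$. At that same scale, $n^{\rm det}=\infty$.

## 5 Concluding Remarks

Within the error models (E), finding the work complexity of smooth non-convex optimization reduces to finding the complexity of integration. Each stretch of a descent path can be made to contain a new integration problem, and no method can avoid solving these problems in turn. We close with three remarks.

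1. For smooth integrands, the result locates the dimension at which deterministic rules lose their advantage. Under (3), they improve on the Monte Carlo exponent $3$ exactly when $s<2r-1$, while randomized quadrature improves on it for every $s$. The exponent $2$ of an exact oracle is attainable exactly when $s\le r-1$ for deterministic methods, and exactly when $s\le2r-2$ for randomized methods.

2. The constants in (1) do not depend on $\Xi$, so bounds for high-dimensional integration transfer together with their dependence on $s$. In the deterministic case, Lemma 1 shows that only scalar integration matters. The results collected in [15] can thus be used in Corollary 1, and one fixed linear rule per scale suffices in Algorithm 1.

3. The result concerns non-convex problems with sampled gradients, and its hard instances have a dimension that grows as $\epsilon$ decreases. It does not determine the complexity in a fixed dimension $d$, or the dependence on $d$ of derivative-free methods. It also does not cover error bounds that depend on $\|\nabla f(x)\|$. Convex problems behave differently [17], and we do not know an analogous formula for them that is valid for all integrand classes.

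## References

1. Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.
2. N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Journal of Complexity*, 31:502–516, 2015. Russian original, 1959.
3. N. S. Bakhvalov. On the optimality of linear methods for operator approximation in convex classes of functions. *USSR Computational Mathematics and Mathematical Physics*, 11(4):244–249, 1971.
4. A. Buchholz, F. Wenzel, and S. Mandt. Quasi-Monte Carlo variational inference. arXiv:1807.01604, 2018.
5. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.
6. A. Drucker. Improved direct product theorems for randomized query complexity. *Computational Complexity*, 21:197–244, 2012.
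7. C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *Advances in Neural Information Processing Systems*, 2018.
8. A. Fazla, E. C. Kaya, A. Upadhyay, and A. Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. Preprint, 2026.
9. S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.
10. P. A. Guth and A. Van Barel. Multilevel quasi-Monte Carlo for optimization under uncertainty. arXiv:2109.14367, 2021.
11. F. S. Hashemi, R. Pasupathy, and M. R. Taaffe. The adaptive sampling gradient method: Optimizing smooth functions with an inexact oracle. Manuscript.
12. S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. *Journal of Complexity*, 15:317–341, 1999.
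13. H. Niederreiter. *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM, Philadelphia, 1992.
14. N. Nisan, S. Rudich, and M. Saks. Products and help bits in decision trees. *SIAM Journal on Computing*, 28(3):1035–1050, 1999.
15. E. Novak and H. Woźniakowski. *Tractability of Multivariate Problems, Volume II*. European Mathematical Society, Zürich, 2010.
16. W. Ou, A. Paudice, and X. Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.
17. A. Paing and A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.
18. A. Shyam and B. Bullins. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553, 2026.
19. D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. arXiv:1806.07811, 2018.
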